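\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vep}{\varepsilon}

\begin{document}
\title{Optimal High-Probability Error Bounds for\\ Linear Discrete Ill-posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best possible high-probability error bound, including its constant, for linear discrete ill-posed problems with a quadratic prior bound and sub-Gaussian noise. An explicit reweighted Tikhonov method with failure probability $e^{-t}$ is optimal among all methods up to a factor $1+O((t^{-1}\log t)^{1/3})$, uniformly in the matrix, the weight and the noise level. Under polynomial eigenvalue decay this replaces the tail bound of Ling and Zhang by one with the exact minimax exponent, and it requires neither independent noise nor summable eigenvalues. The result joins Pinsker's theorem to deterministic optimal recovery. For Gaussian noise we also show that the weight can be chosen from the data at no asymptotic cost below an explicit critical confidence level, and that no method can do so above it.
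\end{abstract}

\section{Introduction}

Image deblurring, tomography and integral equations of the first kind all lead to large ill-conditioned systems
\begin{equation}\label{data}
b=Ax^*+e,\qquad A\in\R^{n\times n},
\end{equation}
in which $x^*$ is to be recovered despite the noise $e$. The standard remedy is weighted Tikhonov regularization,
\begin{equation}\label{tik}
x_\lambda=\arg\min_x\big\{\|Ax-b\|^2+\lambda\|x\|_W^2\big\},\qquad \|x\|_W^2=x^\top Wx,
\end{equation}
with $W$ symmetric positive definite. When $e$ is random, a guarantee consists of an error bound and of the probability that the bound fails. We ask for the best guarantee that any method can give.

Let $\rho_1\ge\dots\ge\rho_n\ge0$ and the $W$-orthonormal vectors $\psi_k$ solve $A^\top A\psi_k=\rho_kW\psi_k$. Our general theorems hold for every spectrum. Explicit rates use the following condition.

\begin{assu}\label{ass}
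There are $C_0>0$ and $\alpha>0$ with $\rho_k\le C_0k^{-\alpha}$ for $1\le k\le n$.
\end{assu}

Two noise models will appear:
\smallskip

({\bf S}) $\E\exp((a,e))\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\R^n$;
\smallskip

({\bf G}) $e\sim N(0,\sigma^2I)$.
\smallskip

\noindent Model (S) contains (G), and every vector of independent centered sub-Gaussian variables with parameter $\sigma$. Given $R>0$ with $\|x^*\|_W\le R$, put
\[
d=(C_0R^2/\sigma^2)^{1/(\alpha+1)}.
\]
Under grid refinement at a fixed noise level, $R$ is typically of order $\sqrt n$, so that $d\to\infty$.

Ling and Zhang \cite{LZ} analyze \eqref{tik} for $\alpha>1$ and independent noise. With $R=\|x^*\|_W+\sigma$ and $\lambda$ of order $d^{-\alpha}$, they bound the mean squared output error by $C\sigma^2d$. For sub-Gaussian noise their Theorem 3.1 states, in our notation,
\begin{equation}\label{LZ}
\PP\big(\|A(x_\lambda-x^*)\|^2\ge z\sigma^2d\big)\le2e^{-Cz},\qquad
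\PP\big(\|x_\lambda\|_W^2\ge zR^2\big)\le2e^{-Cz},
\end{equation}
with an unspecified $C>0$. They deduce a similar bound for $\|B(x_\lambda-x^*)\|$, where $B=(W^{-1/2}A^\top AW^{-1/2})^{1/4}W^{1/2}$.

The optimal form of the mean square bound is Pinsker's theorem \cite{Pin}. Tail bounds are well understood up to constants. The inequality of Hsu, Kakade and Zhang \cite{HKZ} improves the right sides of \eqref{LZ} to $e^{-Cdz}$ for large $z$. Ma, Verchand and Samworth \cite{MVS} give general tools for lower bounds on error quantiles, and van Handel \cite{vH} compares sub-Gaussian with Gaussian vectors at the cost of a universal factor.

Exact constants are known at the two ends of the confidence scale. Pinsker's constant governs fixed loss functions of the normalized error \cite{Tsy97}, and it can be attained adaptively \cite{EP,CT}. At the other end lie the theorem of Melkman and Micchelli \cite{MM} for deterministic noise, and large deviation results in which the error threshold is fixed as the noise vanishes \cite{Kor,PS}. Sharp or nearly sharp confidence bounds are also known for a single linear functional \cite{Don} and for regression without a prior bound \cite{EME}. To our knowledge, the optimal exponent has not been found in the regime of \eqref{LZ}, where the error is a fixed multiple of the optimal rate.

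Write $x_k=(x,\psi_k)_W$. Sums over $k$ are taken over the indices with $\rho_k>0$. For weights $\ell_k>0$ set $\|x\|_\ell^2=\sum_k\ell_kx_k^2$. The choices $\ell_k=\rho_k$ and $\ell_k=\rho_k^{1/2}$ give $\|Ax\|$ and $\|Bx\|$, and $\ell_k=1$ gives $\|x\|_W$ if $A$ is invertible. Our benchmark is the minimax quantile under (G),
\begin{equation}\label{M}
\cM(R,t)=\inf\Big\{r:\ \text{some }\hat x=\hat x(b)\text{ satisfies }
\sup_{\|x^*\|_W\le R}\PP\big(\|\hat x-x^*\|_\ell^2>r\big)\le e^{-t}\Big\}.
\end{equation}

We prove three results. First, an explicit reweighting of \eqref{tik} has, under (S), a squared error of at most $\cU(R,t)$ with probability $1-e^{-t}$, where $\cU$ is given by \eqref{U} and
\[
\big(1-18(t^{-1}\log t)^{1/3}\big)\,\cU(R,t)\le\cM(R,t)\le\cU(R,t),\qquad t\ge2,
\]
for all $n,A,W,\ell,R,\sigma$. Second, under Assumption \ref{ass} with any $\alpha>0$, this method satisfies the first bound in \eqref{LZ} with $e^{-dI(z)}$ on the right, and a $W$-norm bound on the same event. The function $I$ is explicit and no method achieves a larger one. Third, under (G), a data-driven choice of the weights attains the optimal constant when $t/d$ is below an explicit number $\tau_c$. Above $\tau_c$, no method attains it simultaneously for all weights near $W$.

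The paper proceeds as follows. Section \ref{sec:up} constructs the method and proves the upper bounds. Section \ref{sec:low} proves their optimality. Section \ref{sec:ad} treats adaptation, and Section \ref{sec:ex} evaluates the constants in an example.

\section{Stochastic convergence with explicit constants for sub-Gaussian noise}\label{sec:up}

The vectors $\phi_k=\rho_k^{-1/2}A\psi_k$ are orthonormal. A filter $c=(c_k)$ with $0\le c_k\le1$ defines
\[
x^c=\sum_kc_k\rho_k^{-1/2}(b,\phi_k)\psi_k .
\]
This is the Tikhonov solution for the penalty $\sum_k\rho_k(c_k^{-1}-1)x_k^2$, where $c_k=0$ forces $x_k=0$. The filter of \eqref{tik} is $\rho_k/(\rho_k+\lambda)$. Our first lemma is the standard Gaussian linearization, used also in \cite{HKZ}.

\begin{lemma}\label{lem:mgf}
Let $s>0$ and $p_k=s\ell_k/\rho_k$, and suppose that $p_kc_k^2<1$ for all $k$. Under {\rm(S)},
\[
\log\E\exp\Big(\frac{s}{2\sigma^2}\|x^c-x^*\|_\ell^2\Big)\le
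\frac{s}{2\sigma^2}\sum_k\frac{\ell_k(1-c_k)^2}{1-p_kc_k^2}(x_k^*)^2+\frac12\sum_k\log\frac1{1-p_kc_k^2}.
\]
\end{lemma}

\begin{proof}
The exponent is $\|h(e)\|^2/2$, where $h$ is the affine map with entries
\[
h_k(e)=\sigma^{-1}(s\ell_k)^{1/2}\big\{(c_k-1)x_k^*+c_k\rho_k^{-1/2}(e,\phi_k)\big\}.
\]
For an independent standard Gaussian vector $g$ we have $\exp(\|h\|^2/2)=\E_g\exp((g,h))$. Integrating first in $e$ shows that the expectation under (S) is at most its value under (G). Under (G) the $h_k$ are independent, and we apply
\[
\E\exp\big((a_0+a_1g_1)^2/2\big)=(1-a_1^2)^{-1/2}\exp\Big(\frac{a_0^2}{2(1-a_1^2)}\Big),\qquad a_1^2<1.\qedhere
\]
\end{proof}

We now take the smallest filter for which every coefficient of $(x_k^*)^2$ in the first sum is at most $\lambda$. Call $(\lambda,s)\in(0,\infty)^2$ \emph{admissible} if $s(\ell_k-\lambda)<\rho_k$ for all $k$. For such parameters put $c_k=0$ if $\ell_k\le\lambda$, and otherwise
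\begin{equation}\label{filter}
c_k=\frac{\ell_k-\lambda}{\ell_k+\sqrt{\lambda\{\ell_k-p_k(\ell_k-\lambda)\}}}\in(0,1).
\end{equation}
This number is the smaller root of
\begin{equation}\label{root}
\ell_k(1-c)^2-\lambda(1-p_kc^2)=0.
\end{equation}
It satisfies $p_kc_k<1$. This is clear if $p_k\le1$. If $p_k>1$, the left side of \eqref{root} at $c=1/p_k$ equals $(1-1/p_k)(\ell_k-\lambda-\rho_k/s)<0$, so $1/p_k$ lies between the roots. Denote the resulting solution by $x_{\lambda,s}$, and define
\begin{equation}\label{U}
D(\lambda,s)=\sum_k\log\frac1{1-p_kc_k^2},\qquad
\cU(R,t)=\inf_{(\lambda,s)\text{ admissible}}\Big\{\lambda R^2+\frac{\sigma^2}{s}\big(D(\lambda,s)+2t\big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:up}
Assume {\rm(S)}. Let $(\lambda,s)$ be admissible and $t>0$. With probability at least $1-e^{-t}$,
\begin{equation}\label{up}
\|x_{\lambda,s}-x^*\|_\ell^2\le\lambda\|x^*\|_W^2+\frac{\sigma^2}{s}\big(D(\lambda,s)+2t\big).
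\end{equation}
Moreover, $\|x_{\lambda,s}-x^*\|_W^2\le\|x^*\|_W^2+\lambda^{-1}\|x_{\lambda,s}-x^*\|_\ell^2$ for every $e$.
\end{theorem}

\begin{proof}
By \eqref{root}, the first sum in Lemma \ref{lem:mgf} is at most $\lambda\|x^*\|_W^2$. Markov's inequality gives \eqref{up}. For the last assertion, each coordinate of the error either equals $-x_k^*$ or has $\ell_k>\lambda$.
\end{proof}

For the output error we have $\ell_k=\rho_k$ and $p_k=s$. All $\lambda>0$ and $0<s\le1$ are then admissible, and
\begin{equation}\label{f}
c_k=f_s(\lambda/\rho_k),\qquad f_s(q)=\frac{(1-q)_+}{1+\sqrt{q(1-s+sq)}} .
\end{equation}
On the admissible range, $f_s(q)$ is nonincreasing in $q$ and nondecreasing in $s$. For $0\le s\le1$ define
\begin{equation}\label{HK}
H(s)=2\int_0^1\frac{c(1-c)^{2/\alpha}}{(1-sc^2)^{1+1/\alpha}}\,dc,\qquad
K(s)=(1+\alpha)\Big(\frac{H(s)}\alpha\Big)^{\alpha/(\alpha+1)} .
\end{equation}
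Both functions are continuous and strictly increasing on $[0,1]$. Put
\[
I(z)=\max_{0\le s\le1}\frac s2\big(z-K(s)\big),\qquad
Z(\tau)=\min_{0<s\le1}\Big\{K(s)+\frac{2\tau}s\Big\}\quad(\tau>0).
\]
Thus $I(z)>0$ exactly when $z$ exceeds Pinsker's constant $K(0)=(1+\alpha)^{\frac1{\alpha+1}}\big(\frac{\alpha}{\alpha+2}\big)^{\frac\alpha{\alpha+1}}$.

\begin{cor}\label{cor:up}
Let Assumption \ref{ass} and {\rm(S)} hold, and let $\|x^*\|_W\le R$. For $0<s\le1$ choose
\begin{equation}\label{rule}
\lambda=C_0N^{-\alpha},\qquad N=d\,\big(\alpha/H(s)\big)^{1/(\alpha+1)} .
\end{equation}
For every $z>0$, outside an event of probability at most $\exp(-ds(z-K(s))/2)$,
\[
\|A(x_{\lambda,s}-x^*)\|^2\le z\sigma^2d,\qquad
\|x_{\lambda,s}-x^*\|_W^2\le\Big(1+\frac{(1+\alpha)z}{K(s)}\Big)R^2 .
\]
For $z>K(0)$, the best $s$ gives the failure probability $e^{-dI(z)}$. Also $\cU(R,\tau d)\le\sigma^2dZ(\tau)$.
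\end{cor}

\begin{proof}
The inverse of $f_s$ on $(0,1)$ is the decreasing function $q_s(c)=(1-c)^2/(1-sc^2)$. So $c_k>c$ if and only if $\rho_kq_s(c)>\lambda$. For any $N>0$ and $\lambda=C_0N^{-\alpha}$, there are at most $Nq_s(c)^{1/\alpha}$ such indices. Hence
\begin{equation}\label{layer}
D(\lambda,s)=\int_0^1\frac{2sc}{1-sc^2}\,\#\{k:c_k>c\}\,dc\le sNH(s).
\end{equation}
Also $\lambda R^2=\sigma^2d^{\alpha+1}N^{-\alpha}$. The choice \eqref{rule} minimizes $d^{\alpha+1}N^{-\alpha}+NH(s)$. The minimum is $dK(s)$, and at it $\lambda R^2=\sigma^2dK(s)/(1+\alpha)$. Now apply Theorem \ref{thm:up}.
\end{proof}

The same computation gives explicit constants for the unmodified method.

\begin{cor}\label{cor:tik}
Let Assumption \ref{ass} hold with $\alpha>1$, and assume {\rm(S)}. For $\lambda,t>0$ and $0<s\le1$, with probability at least $1-e^{-t}$,
\[
\|A(x_\lambda-x^*)\|^2\le\frac{\lambda\|x^*\|_W^2}{2+2\sqrt{1-s}}+\frac{\sigma^2}s\Big\{\Big(\frac{C_0}\lambda\Big)^{1/\alpha}T(s)+2t\Big\},
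\]
where $T(s)=\frac{\pi}{\sin(\pi/\alpha)}\{2-(1-\sqrt s)^{1/\alpha}-(1+\sqrt s)^{1/\alpha}\}$.
\end{cor}

\begin{proof}
Use Lemma \ref{lem:mgf} with $c_k=\rho_k/(\rho_k+\lambda)$. The coefficients in the first sum are
\[
\frac{\lambda^2}{(1-s)\rho_k+2\lambda+\lambda^2/\rho_k}\le\frac\lambda{2+2\sqrt{1-s}}.
\]
The second sum is at most $-(C_0/\lambda)^{1/\alpha}\int_0^\infty\log(1-s(1+u^\alpha)^{-2})\,du$. Factor $(1+u^\alpha)^2-s$ and use $\int_0^\infty\log(1+au^{-\alpha})\,du=\pi a^{1/\alpha}/\sin(\pi/\alpha)$.
\end{proof}

\begin{rem}
Rule \eqref{rule} has the same order as the a priori rule of \cite{LZ}, and $x_{\lambda,s}$ uses at most $N=O(d)$ eigenpairs. At $s=0$, formula \eqref{f} is Pinsker's filter $(1-\sqrt q)_+$. If instead $\sigma\to0$ with $2\sigma^2t=\delta^2$ fixed, then $\cU$ tends to $\inf\{\lambda R^2+\delta^2/s:\ell_k<\lambda+\rho_k/s\text{ for all }k\}$. This is the squared optimal recovery error of \cite{MM} for deterministic noise with $\|e\|\le\delta$.
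\end{rem}

\section{Optimality among all reconstruction methods}\label{sec:low}

In this section the noise is Gaussian. In the lemmas and proofs we rescale so that $\sigma=1$. Put $\theta_k=\rho_k^{1/2}x_k^*$, $y_k=(b,\phi_k)$ and $\omega_k=\ell_k/\rho_k$. Then $y\sim N(\theta,I)$, the prior bound is $\sum_k\theta_k^2/\rho_k\le R^2$, and the loss is
\[
\mathcal L=\sum_k\omega_k(\hat\theta_k-\theta_k)^2 .
\]
The part of $b$ orthogonal to the range of $A$ is independent noise. An estimator may use it, and we keep it independent of $(\theta,y)$ under all the laws below.

We shall replace the true law of the data by one under which estimation is harder, at a cost $t$ in relative entropy. A \emph{pair} is a centered Gaussian vector $(\theta,y)\in\R^2$ with $\nu:=\min_a\E(y-a\theta)^2>0$. We attach to it the numbers
\[
v=\E\theta^2,\qquad w=\min_c\E(\theta-cy)^2\le v,\qquad
\kappa=\tfrac12\big\{\E(y-\theta)^2-1-\log\nu\big\}\ge0 .
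\]
As functions of the covariance matrix, $v$ is linear, $w$ and $\nu$ are concave, and $\kappa$ is convex. The \emph{null pair}, $\theta=0$ and $y\sim N(0,1)$, has $v=w=\kappa=0$. Choosing one pair for each $k$, define
\[
\Psi(R,t)=\sup\Big\{\sum_k\omega_kw_k:\ \sum_kv_k/\rho_k\le R^2,\ \sum_k\kappa_k\le t\Big\}<\infty .
\]
Mixing the covariance matrices with that of the null pair shows that
\begin{equation}\label{scale}
\Psi(\sqrt\eta R,\eta t)\ge\eta\Psi(R,t),\qquad0<\eta\le1 .
\end{equation}

For $0<c<1$ and $w>0$, let $\Pi(c,w)$ be the pair with $y\sim N(0,1/(1-c))$ and $\theta=cy+\xi$, where $\xi\sim N(0,w)$ is independent of $y$. It has
\begin{equation}\label{Pi}
v=w+\frac{c^2}{1-c},\qquad 2\kappa=w-c+\log\Big(1-c+\frac{c^2}w\Big).
\end{equation}
For $w=c$ this is the usual Bayes model. Inflating its posterior variance is the mechanism found by Levy and Nikoukhah \cite{LN} for least squares estimation over a relative entropy ball.

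\begin{lemma}\label{lem:dual}
For all $R,t>0$ we have $\cU(R,t)\le\Psi(R,t)$.
\end{lemma}

\begin{proof}
The program defining $\Psi$ is concave, and null pairs satisfy both constraints strictly. By the Lagrange multiplier theorem under Slater's condition \cite[Section 28]{Roc}, there are $\lambda_0,\mu_0\ge0$ such that every choice of pairs satisfies
\begin{equation}\label{lag}
\sum_k\big(\omega_kw_k-\lambda_0v_k/\rho_k-2\mu_0\kappa_k\big)\le\Psi(R,t)-\lambda_0R^2-2\mu_0t .
\end{equation}
If $\theta$ is independent of $y\sim N(0,1)$, then $w=2\kappa=v$. Letting $v\to\infty$ at one index gives $\ell_k\le\lambda_0+\mu_0\rho_k$. Hence $(\lambda,s)$ is admissible whenever $\lambda>\lambda_0$ and $1/s>\mu_0$.

Let $(c_k)$ be the filter of such a $(\lambda,s)$. Take the null pair if $c_k=0$, and otherwise $\Pi(c_k,w_k)$ with $w_k=c_k/(1-p_kc_k)$. By \eqref{Pi} and \eqref{root},
\begin{equation}\label{saddle}
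\frac{\lambda v_k}{\rho_k}=\omega_k\frac{c_k(1-c_k)}{1-p_kc_k},\qquad
2\kappa_k=\frac{p_kc_k^2}{1-p_kc_k}+\log(1-p_kc_k^2).
\end{equation}
Since $p_k=s\omega_k$, it follows that
\begin{equation}\label{ident}
\omega_kw_k-\lambda v_k/\rho_k-2\kappa_k/s=-s^{-1}\log(1-p_kc_k^2).
\end{equation}
The left side of \eqref{lag} is therefore at least $D(\lambda,s)/s$. This gives
$\cU\le\Psi+(\lambda-\lambda_0)R^2+2(1/s-\mu_0)t$. Let $\lambda\downarrow\lambda_0$ and $1/s\downarrow\mu_0$.
\end{proof}

Let $\Q$ be a joint law of the vectors $\theta$ and $y$ under which $y$ has a conditional density given $\theta$. Let $\Lambda$ be the logarithm of the ratio of this density to that of $N(\theta,I)$. Part (a) below is the classical change of measure argument; see \cite{Bah}.

\begin{lemma}\label{lem:com}
The following hold for every estimator.

{\rm(a)} For every Borel set $\Theta$ and all $r,t'$,
\[
\Q(\theta\in\Theta,\ \Lambda\le t',\ \mathcal L>r)\le e^{t'}\sup_{\theta\in\Theta}\PP_\theta(\mathcal L>r).
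\]

{\rm(b)} Suppose that $\theta=m(y)+\xi$ under $\Q$, with $\xi$ symmetric and independent of $y$. Then, with $\Q$-probability at least $1/2$,
\[
\mathcal L\ge\sum_k\omega_k\xi_k^2+\sum_k\omega_k(\hat\theta_k-m_k(y))^2 .
\]

{\rm(c)} For a single pair, $\E\Lambda=\kappa$, $\Var\Lambda\le4\kappa^2+8\kappa$, and $w\le2\kappa+1+2\log(1+\sqrt{2\kappa})$.
\end{lemma}

\begin{proof}
For (a), condition on $\theta$ and bound the density ratio by $e^{t'}$. For (b), expand $\mathcal L$. The cross term is symmetric given the data.

For (c), write $y=a\theta+\sqrt\nu\,g_2$ and $y-\theta=\sqrt h\,g_1+\sqrt\nu\,g_2$, where $h=(1-a)^2v$ and $g_1,g_2$ are independent standard normal variables. Then
\[
2\Lambda=hg_1^2+2\sqrt{h\nu}\,g_1g_2+(\nu-1)g_2^2-\log\nu .
\]
So $\E\Lambda=\kappa$ and $\Var\Lambda=\frac12(h+\nu-1)^2+h$. From $\log\nu\le2(\sqrt\nu-1)$ we get $h+(\sqrt\nu-1)^2\le2\kappa$. Hence $|h+\nu-1|\le2\kappa+2|\sqrt\nu-1|$, and
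\[
\Var\Lambda\le4\kappa^2+4(\sqrt\nu-1)^2+h\le4\kappa^2+8\kappa .
\]
Finally, $w\le h+\nu=2\kappa+1+\log\nu$ and $\sqrt\nu\le1+\sqrt{2\kappa}$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $n,A,W,\ell$, all $R,\sigma>0$ and all $t\ge2$,
\[
\Big(1-18\Big(\frac{\log t}t\Big)^{1/3}\Big)\,\cU(R,t)\le\cM(R,t)\le\cU(R,t).
\]
The same bounds hold if the supremum in \eqref{M} also runs over all noise laws satisfying {\rm(S)}.
\end{theorem}

\begin{proof}
Theorem \ref{thm:up} gives the upper bound under (S), so only the lower bound under (G) remains. Put $\vep=(t^{-1}\log t)^{1/3}$. We may assume $\vep<1/18$. Then $t>18^3$ and $\vep^2t>18$. Let $\eta=1-11\vep$, and take pairs that are feasible for $\Psi(\sqrt\eta R,\eta t)$ and have $S=\sum_k\omega_kw_k>0$.

The sums attached to these pairs need not concentrate, because a few indices may dominate. Call $k$ \emph{heavy} if
\[
v_k/\rho_k>\vep^2R^2,\qquad\text{or}\qquad\kappa_k>\vep^2t,\qquad\text{or}\qquad\omega_kw_k>\vep^2S .
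\]
There are at most $3\vep^{-2}$ heavy indices. Define $\Q$ by making the vectors $(\theta_k,y_k)$ independent. If $k$ is not heavy, use the given pair. If $k$ is heavy, let $\theta_k=\pm\sqrt{w_k}$ with a fair sign, and let $y_k\sim N(0,1)$ be independent of $\theta_k$.

In both cases $\xi_k=\theta_k-\E[\theta_k\mid y_k]$ is symmetric, is independent of $y$, and has variance $w_k$. At heavy indices, $\theta_k^2=\xi_k^2=w_k\le v_k$ is constant. Therefore
\begin{align*}
\E\sum_k\theta_k^2/\rho_k&\le\eta R^2,&\Var\sum_k\theta_k^2/\rho_k&\le2\vep^2R^4,\\
\E\sum_k\omega_k\xi_k^2&=S,&\Var\sum_k\omega_k\xi_k^2&\le2\vep^2S^2 .
\end{align*}
A heavy index contributes $w_k/2-\theta_ky_k$ to $\Lambda$. This term has mean $w_k/2$ and variance $w_k$. Since $\kappa_k\le t$, Lemma \ref{lem:com}(c) gives $w_k/2\le\kappa_k+\log t$. Using the same lemma at the other indices, we obtain
\[
\E\Lambda\le\eta t+3\vep^{-2}\log t=(1-8\vep)t,\qquad
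\Var\Lambda\le4\vep^2t^2+8\,\E\Lambda\le5\vep^2t^2 .
\]
Apply Chebyshev's inequality with deviations $7\vep R^2$, $7\vep S$ and $7\vep t$. With $\Q$-probability at least $1-9/49>3/4$,
\[
\sum_k\theta_k^2/\rho_k\le R^2,\qquad\sum_k\omega_k\xi_k^2>(1-7\vep)S,\qquad\Lambda\le(1-\vep)t .
\]
By parts (a) and (b) of Lemma \ref{lem:com}, every estimator satisfies
\[
\sup_{\|x^*\|_W\le R}\PP\big(\mathcal L>(1-7\vep)S\big)\ge\tfrac14e^{-(1-\vep)t}>e^{-t}.
\]
Thus $\cM(R,t)\ge(1-7\vep)S$. Take the supremum over the pairs. By \eqref{scale} and Lemma \ref{lem:dual}, $\cM\ge(1-7\vep)(1-11\vep)\,\cU$.
\end{proof}

We can now show that the exponent in Corollary \ref{cor:up} cannot be improved. Consider a sequence of problems with $\alpha$ fixed and
\begin{equation}\label{regime}
\ell_k=\rho_k=C_0k^{-\alpha}\quad(1\le k\le n),\qquad d\to\infty,\qquad n/d\to\infty .
\end{equation}

\begin{cor}\label{cor:sharp}
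Under \eqref{regime} and {\rm(G)}, for all $\tau>0$ and $z>K(0)$,
\[
\frac{\cM(R,\tau d)}{\sigma^2d}\to Z(\tau),\qquad
\frac1d\log\inf_{\hat x}\sup_{\|x^*\|_W\le R}\PP\big(\|A(\hat x-x^*)\|^2>z\sigma^2d\big)\to-I(z).
\]
\end{cor}

\begin{proof}
The upper bounds are in Corollary \ref{cor:up}. Let $t=\tau d$, and consider admissible $(\lambda,s)$, with $\lambda=C_0N^{-\alpha}$, for which the expression in \eqref{U} is $O(d)$. Then $N/d$ and $s$ are bounded away from zero. Admissibility at $k=1$ gives $s<(1-N^{-\alpha})^{-1}$. Along a subsequence, $N/d\to\beta\in(0,\infty]$ and $s\to s_0\in(0,1]$.

We have $D(\lambda,s)\ge D(\lambda,\min(s,1))$. For $s\le1$, the count in \eqref{layer} equals $\min(n,\lceil Nq_s(c)^{1/\alpha}\rceil-1)$. Fatou's lemma gives $\liminf D/d\ge s_0\beta H(s_0)$. The expression in \eqref{U}, divided by $d$, therefore has lower limit at least
\begin{equation}\label{liminf}
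\beta^{-\alpha}+\beta H(s_0)+2\tau/s_0\ge K(s_0)+2\tau/s_0 .
\end{equation}
Hence $\cU(R,\tau d)/d\to Z(\tau)$, and Theorem \ref{thm:main} gives the first limit. If $\tau>I(z)$, then $Z(\tau)>z$. So eventually every estimator has a worst-case failure probability above $e^{-\tau d}$ at the threshold $zd$. Let $\tau\downarrow I(z)$.
\end{proof}

\section{Adaptive method and the critical confidence level}\label{sec:ad}

The optimal filter depends on $R$, on the eigenvalues and on the confidence level. We now ask whether it can be learned from the data. In this section the loss is the output error, the noise satisfies (G) with $\sigma$ known, and $n\ge2$. The procedure below is the classical blockwise Stein rule; see \cite{EP,CT} and \cite[Chapter 3]{Tsy}. The new points are its exact tail behavior and the limit to adaptation.

\begin{algorithm}[ht]
\caption{Data-driven choice of the weights.}\label{algo}
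\begin{algorithmic}[1]
\Require Data $b$, noise level $\sigma$, eigenpairs $(\rho_k,\psi_k)$ with $\rho_k>0$
\State Form the nonempty blocks $\mathcal B_j=\{k:\ j\le\log n\cdot\log k<j+1\}$, $j=0,1,\dots$
\State For $k\in\mathcal B_j$, set $\hat c_k=\big(1-\sigma^2|\mathcal B_j|/\sum_{i\in\mathcal B_j}(b,\phi_i)^2\big)_+$
\State \Return $x_{\rm ad}=x^{\hat c}$
\end{algorithmic}
\end{algorithm}

The usual oracle inequality for Stein's rule \cite[Section 3.4]{Tsy} bounds its mean squared error by that of the best scalar filter plus $4\sigma^2$. It is the limit $s\to0$ of the next lemma. For our purpose it is essential that the same $s$ appears in both exponents.

\begin{lemma}\label{lem:stein}
Let $y\sim N(\theta,I_m)$ and $\hat c=(1-m/\|y\|^2)_+$. For $0<s<1/2$ and $0\le c\le1$,
\[
\E\exp\big(\tfrac s2\|\hat cy-\theta\|^2\big)\le\frac1{1-2s}\,\E\exp\big(\tfrac s2\|cy-\theta\|^2\big).
\]
\end{lemma}

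\begin{proof}
We start from the identity
\[
\tfrac s2\|cy-\theta\|^2-\tfrac12\|y-\theta\|^2=(1-sc)(y,\theta)-\tfrac{1-s}2\|\theta\|^2-\tfrac{1-sc^2}2\|y\|^2 .
\]
The substitution $\zeta=(1-sc)y$ turns the expectation on the right into $\int G(\zeta)F_c(\zeta)\,d\zeta$, where
\[
G(\zeta)=(2\pi)^{-m/2}e^{(\zeta,\theta)-(1-s)\|\theta\|^2/2},\qquad
F_c(\zeta)=(1-sc)^{-m}\exp\Big(-\frac{(1-sc^2)\|\zeta\|^2}{2(1-sc)^2}\Big).
\]
On the left substitute $\zeta=(1-s\hat c(y))y$. This map is the identity for $\|y\|^2\le m$. Elsewhere it sends the radius $r$ to $(1-s)r+sm/r$, whose derivative is at least $1-2s$. It is thus a bi-Lipschitz bijection, and its Jacobian is at least $(1-2s)(1-s\hat c)^m$. The left expectation is consequently at most $(1-2s)^{-1}\int G(\zeta)F_{\hat c}(\zeta)\,d\zeta$, with $\hat c$ regarded as a function of $\zeta$.

It remains to check that $\hat c$ minimizes $F_c(\zeta)$ over $c\in[0,1]$. We compute
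\[
\partial_c\log F_c(\zeta)=\frac s{1-sc}\Big[m-\|\zeta\|^2\frac{1-c}{(1-sc)^2}\Big].
\]
The bracket is nondecreasing in $c$, because $s(2-c)<1$. If $\|y\|^2>m$, it vanishes at $c=\hat c$. If $\|y\|^2\le m$, it is nonnegative at $c=0=\hat c$.
\end{proof}

\begin{theorem}\label{thm:ad}
For every $x^*$, all $\lambda,t>0$ and $0<s<1/2$, with probability at least $1-e^{-t}$,
\[
\|A(x_{\rm ad}-x^*)\|^2\le\lambda\|x^*\|_W^2+\frac{\sigma^2}s\Big\{e^{1/\log n}D(\lambda,s)+2t+(1+\log^2n)\log\frac1{1-2s}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $(c_k)$ be the nonincreasing filter \eqref{f}. Put $\bar c_k=c_{k'}$, where $k'$ is the first index in the block of $k$. Then $\rho_kq_s(\bar c_k)\le\rho_{k'}q_s(c_{k'})\le\lambda$. Since $k<e^{1/\log n}k'$,
\[
\#\{k:\bar c_k>c\}\le e^{1/\log n}\,\#\{k:c_k>c\}.
\]
The identity in \eqref{layer} now gives $-\sum_k\log(1-s\bar c_k^2)\le e^{1/\log n}D(\lambda,s)$. There are at most $1+\log^2n$ blocks, and their data are independent. Apply Lemma \ref{lem:stein} on each block with the value of $\bar c$ there. Then use Lemma \ref{lem:mgf} for $\bar c$, and Markov's inequality.
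\end{proof}

We next show that the restriction $s<1/2$ cannot be relaxed. Let $\alpha\ge1$. The function $H$ is an integral of log-convex functions of $s$, so $K$ is log-convex and hence convex. Differentiating \eqref{HK} shows that $K'(s)\to\infty$ as $s\uparrow1$. The minimum defining $Z(\tau)$ is therefore attained at a unique $s_\tau\in(0,1)$, which solves $s^2K'(s)=2\tau$. It increases strictly with $\tau$, and it equals $1/2$ at
\[
\tau_c=K'(1/2)/8 .
\]

Call $(W',R')$ a \emph{$\delta$-neighbor} of $(W,R)$ if $\|x\|_{W'}^2=\sum_k(\rho_k/\rho_k')x_k^2$ for a nonincreasing sequence $(\rho_k')$, with $|\log(\rho_k'/\rho_k)|\le\delta$ and $|\log(R'/R)|\le\delta$. Its generalized eigenvalues are the $\rho_k'$, and it leads to the same $\phi_k$ and the same $x_{\rm ad}$. Write $\cM'$ and $\cU'$ for its quantities \eqref{M} and \eqref{U}. A method is \emph{sharp} for $(W',R')$ if
\[
\sup_{\|x^*\|_{W'}\le R'}\PP\big(\|A(\hat x-x^*)\|^2>(1+o(1))\cM'(R',t)\big)\le e^{-t}.
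\]

\begin{theorem}\label{thm:phase}
Assume \eqref{regime} with $\alpha\ge1$ and $\log^2n=o(d)$, and let $t=\tau d$.

{\rm(a)} If $0<\tau<\tau_c$, there is $\delta>0$ such that $x_{\rm ad}$ is sharp for every $\delta$-neighbor of $(W,R)$.

{\rm(b)} If $\tau>\tau_c$, then for every $\delta>0$ there is a sequence of $\delta$-neighbors $(W',R')$ such that no method is sharp for both $(W,R)$ and $(W',R')$.
\end{theorem}

\begin{proof}
Take $\sigma=1$.

(a) Fix $s_1\in(s_\tau,1/2)$. By \eqref{liminf}, restricting the infimum in \eqref{U} to $s\ge s_1$ eventually increases it by a fixed factor larger than one. If $(\lambda,s)$ is admissible for one of two $\delta$-neighbors, then $(e^\delta\lambda,s)$ is admissible for the other, with a filter that is no larger. So the restricted and the unrestricted infima each change by at most a factor $e^{3\delta}$ on passing to a neighbor. For small $\delta$, it follows that $\cU'$ is of order $d$ and equals the infimum over $s\le s_1$. Theorem \ref{thm:ad} then gives the error bound $(1+o(1))\cU'+O(\log^2n)$. Finally, $\cU'/\cM'\to1$ by Theorem \ref{thm:main}.

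(b) We construct two laws $\Q$ and $\Q'$ under which the data have the same distribution. The first forces a sharp method to be close to the filter \eqref{f}. Under the second, that filter has too large an error.

\emph{Step 1: the least favorable pairs.} Let $s=s_\tau\in(1/2,1)$, and take $\lambda,N$ from \eqref{rule}. For $0<u<1$ put $c=c(u)=f_s(u^\alpha)$ and $w=c/(1-sc)$. Let $v$ and $\kappa$ belong to $\Pi(c,w)$. Since $u^\alpha=q_s(c)$,
\[
du=-\frac{2(1-sc)\,q_s(c)^{1/\alpha}}{\alpha(1-c)(1-sc^2)}\,dc .
\]
This substitution, with an integration by parts in the last two cases, yields
\[
\int_0^1\frac{c(1-c)}{1-sc}\,du=\frac H\alpha,\qquad
\int_0^1\frac{c^2}{1-sc}\,du=H+sH',\qquad
-\int_0^1\log(1-sc^2)\,du=sH .
\]
Here $H$ and $H'$ are evaluated at $s$. Combine these with \eqref{saddle}, $K'=(N/d)H'$ and $s^2K'=2\tau$. Writing $L=\int_0^1w\,du$, we get
\begin{equation}\label{budget}
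N\int_0^1u^\alpha v\,du=\lambda R^2,\qquad N\int_0^1\kappa\,du=t,\qquad NL=dZ(\tau).
\end{equation}

\emph{Step 2: a perturbation near the cutoff.} Let $u_0<1$ be close to $1$, and put $\mu=\int_{u_0}^1c^2\,du$. In this step $o(\cdot)$ and $O(\cdot)$ refer to $u_0\uparrow1$. We define new pairs, with numbers $v'$ and $\kappa'$, as follows. For $u>u_0$ take $\theta=0$ and $y\sim N(0,1/(1-c))$. For $u\le u_0$ take $\Pi(c,(1-\gamma)w)$, with $\gamma\in[0,1/2]$ to be chosen. The law of $y$ is unchanged for every $u$.

For $u>u_0$ we have $\kappa=O(c^3)$, while
\begin{equation}\label{edge}
2\kappa'=\frac c{1-c}+\log(1-c)=\frac{c^2}2+O(c^3),\qquad
\E(\theta-cy)^2=\frac{c^2}{1-c}=c^2+O(c^3).
\end{equation}
For $u\le u_0$, formula \eqref{Pi} and Taylor's theorem give
\begin{equation}\label{bulk}
v'=v-\gamma w,\qquad 2\kappa'=2\kappa-\gamma s(1-u^\alpha)w+O(\gamma^2).
\end{equation}
The remainder is uniform in $u$, since the argument of the logarithm in \eqref{Pi} is $1-c+c(1-sc)/(1-\gamma)\ge1-s$. By the intermediate value theorem, there is $\gamma=O(\mu)$ with $\int_0^1\kappa'\,du=\int_0^1\kappa\,du$. Fix this $\gamma$, and put
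\[
L'=\int_0^{u_0}(1-\gamma)w\,du+\int_{u_0}^1\frac{c^2\,du}{1-c},\qquad
V=\int_0^{u_0}\Big\{u^\alpha v'-\frac{\log(1-sc^2)}s\Big\}du+\frac2s\int_0^1\kappa'\,du .
\]
By \eqref{ident} and \eqref{bulk}, the interval $(0,u_0]$ contributes $O(\gamma^2)$ to $L'-V$. Hence, by \eqref{edge},
\[
L'-V=\Big(1-\frac1{2s}+o(1)\Big)\mu>0
\]
when $u_0$ is close to $1$.

Let $\rho_k'=\rho_k$ for $k\le u_0N$, and $\rho_k'=\min(\rho_k,\lambda)$ otherwise. Define $R'$ by $\lambda R'^2=N\int_0^{u_0}u^\alpha v'\,du$. Fix $u_0$ so close to $1$ that $L'>V$ and $(W',R')$ is a $\delta$-neighbor. The filter of $(\lambda,s)$ for $W'$ is $c(k/N)$ for $k\le u_0N$ and zero beyond. Theorem \ref{thm:up}, Corollary \ref{cor:up} and \eqref{budget} give, as $d\to\infty$,
\begin{equation}\label{two}
\cM(R,t)\le LN,\qquad\cM'(R',t)\le(V+o(1))N .
\end{equation}

\emph{Step 3: the contradiction.} Suppose that a method is sharp for both models. Fix a small $\eta>0$ and put $\tilde N=(1-\eta)N$. Let $\Q$ and $\Q'$ be product laws that use, at an index $k<\tilde N$, the pairs of Steps 1 and 2 respectively at $u=k/\tilde N$. At all other indices they use the null pair. Put $m_k(y)=f_s((k/\tilde N)^\alpha)y_k$.

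The functions $u^\alpha v$, $u^\alpha v'$, $\kappa$, $\kappa'$ and $\E(\theta-cy)^2$ are bounded and piecewise continuous. Using Lemma \ref{lem:com}(c) for $\Lambda$, we see that the sums $\lambda\sum_k\theta_k^2/\rho_k$, $\Lambda$ and $\|\theta-m(y)\|^2$ have variance $O(N)$ under both laws. Their means are Riemann sums. So, in $\Q$-probability,
\[
R^{-2}\sum_k\theta_k^2/\rho_k\to(1-\eta)^{\alpha+1},\qquad
\Lambda/t\to1-\eta,\qquad
\|\theta-m(y)\|^2/N\to(1-\eta)L .
\]
The same limits hold under $\Q'$ with $R',\rho_k',L'$ in place of $R,\rho_k,L$. Lemma \ref{lem:com}(a) with $t'=(1-\eta/2)t$, together with \eqref{two}, now gives
\[
\Q\big(\mathcal L>(1+\eta)LN\big)\to0,\qquad\Q'\big(\mathcal L>(1+\eta)VN\big)\to0 .
\]
Put $\Delta=N^{-1/2}\|\hat\theta-m(y)\|$. By Lemma \ref{lem:com}(b),
\begin{equation}\label{close}
\Q\big(\Delta^2\le3\eta L\big)\ge\tfrac12-o(1).
\end{equation}
By the triangle inequality, $\Delta\ge\sqrt{(1-2\eta)L'}-\sqrt{(1+\eta)V}$ with $\Q'$-probability tending to one. But $\Delta$ is a function of the data, so it has the same law under $\Q$ and $\Q'$. Since $L'>V$, this is a contradiction for small $\eta$.
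\end{proof}

\begin{rem}
The proof of \eqref{close} works for every $\tau>0$ and uses only sharpness for $(W,R)$. Under $\Q$ the $y_k$ are independent centered Gaussians with variance at least one. Letting $\eta\downarrow0$ therefore shows that any sharp deterministic filter $\tilde c$ satisfies $\sum_k(\tilde c_k-f_{s_\tau}((k/N)^\alpha))^2=o(d)$. So for $\alpha\ge1$ and $\tau>0$, neither \eqref{tik} nor Pinsker's filter is sharp, for any a priori choice of the parameter.
\end{rem}

\begin{rem}
Theorem \ref{thm:phase}(b) perturbs the weight as well as the radius. It leaves open whether adaptation to the radius alone is possible above $\tau_c$. Theorem \ref{thm:ad} controls only the output error. If some bound $\|x^*\|_W\le\bar R$ is available, projecting $Ax_{\rm ad}$ onto $\{Ax:\|x\|_W\le\bar R\}$ also bounds the $W$-norm and does not increase that error.
\end{rem}

\section{An explicit example}\label{sec:ex}

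\begin{example}
Let $\alpha=2$, the decay that arises in numerical differentiation. Put $s=\sin^2\varphi$ with $0<\varphi\le\pi/2$. Integration by parts in \eqref{HK} gives
\[
sH(s)=2\Big(\frac\varphi{\sin\varphi}-1\Big),\qquad K(s)=3\Big(\frac{H(s)}2\Big)^{2/3},\qquad
\tau_c=\frac{2+\sqrt2-3\pi/(2\sqrt2)}{2(\pi/\sqrt2-2)^{1/3}} .
\]
These formulas give the following optimal squared errors, in units of $\sigma^2d$, at failure probability $e^{-\tau d}$. The first column is Pinsker's constant and the third is the critical level.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$s_\tau$&$0$&$1/4$&$1/2$&$3/4$\\
\midrule
$\tau$&$0$&$0.0114$&$0.0678$&$0.285$\\
$Z(\tau)$&$0.909$&$1.079$&$1.369$&$2.041$\\
\bottomrule
\end{tabular}
\end{center}

We can also bound what the unmodified method \eqref{tik} loses. Take $\lambda=4\cos^2(\varphi/2)\,C_0N^{-2}$ in Corollary \ref{cor:tik}. For $\|x^*\|_W\le R$, its bound is at most
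\[
C_0N^{-2}R^2+\frac{\sigma^2}s\Big\{\pi N\,\frac{2\sin(\varphi/2)-\sin\varphi}{\sin\varphi}+2t\Big\}.
\]
Huygens' inequality $8\sin(\varphi/2)-\sin\varphi\le3\varphi$ holds because the difference of its sides has derivative $2(1-\cos(\varphi/2))^2$. It bounds the first term in braces by $(3\pi/8)sNH(s)$. Minimizing over $N$ and $s$ with $t=\tau d$ gives a squared error of at most
\[
(3\pi/8)^{2/3}\sigma^2dZ(\tau)<1.116\,\sigma^2dZ(\tau).
\]
Thus, for this decay, suitably tuned Tikhonov regularization is asymptotically within $12\%$ of the best possible squared error for every $\tau>0$.
\end{example}

\end{document}
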